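# Mixing Properties of the Wolff and Swendsen-Wang Processes for Ferromagnets with Any Number of Spin Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the Wolff process for the zero-field ferromagnetic $O(N)$ model is rapidly mixing for every $N\ge2$, on every graph and at every temperature. The mixing time is bounded by one fixed polynomial in the number of vertices, the total coupling and $N$. The same holds for the Swendsen-Wang process from a uniformly random start.

## 1 Introduction

We study cluster algorithms for the ferromagnetic $O(N)$ model, in which every vertex of a graph carries a unit vector in $\mathbb R^N$. The cases $N=1,2,3$ are the Ising, XY and Heisenberg models. Wolff [18] introduced his single-cluster variant of the Swendsen-Wang process [17] in order to simulate these models.

Cooper, Dyer, Frieze and Rue [7] proved that both processes mix rapidly for the Potts model on narrow grids, and that the Swendsen-Wang process does so for the Ising model on the complete graph away from criticality. Guo and Jerrum [13], building on Jerrum and Sinclair [14], proved rapid mixing of the Swendsen-Wang process for the Ising model on all graphs; see also [10]. Gore and Jerrum [11] had shown that this fails for the Potts model with three or more states.

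Our first result is that for vector spins there is no such obstruction, however large $N$ is. For an $n$ vertex graph $G=(V,E)$ with couplings $J_{uv}\ge0$, which include the inverse temperature, let
$$M=\max\Big\{n,\ N,\ \Big\lceil\sum_{uv\in E}J_{uv}\Big\rceil\Big\}.$$
Implied constants are absolute throughout. The processes are defined in Section 2.

**Theorem 1** *For every $N\ge2$, every graph and all non-negative couplings, the Wolff and Swendsen-Wang processes for the zero-field $O(N)$ model have spectral gap $\Omega(M^{-33})$. For $0<\xi\le1/2$, the variation distance from equilibrium is at most $\xi$ after*

(i) *$O(M^{37}\log(1/\xi))$ steps of the Wolff process, from any initial state;*

(ii) *$O(M^{34}\log(1/\xi))$ steps of the Swendsen-Wang process, from independent uniform spins.*

Our second result concerns the partition function. Here arithmetic on real numbers, elementary functions and uniform random numbers have unit cost.

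**Theorem 2** *Consider the ferromagnetic $O(N)$ model, $N\ge2$, with external fields of strengths $b_v\ge0$ in a common direction. There is a randomized algorithm which, with probability at least $3/4$, estimates the partition function within a factor $1\pm\epsilon$. There is also one which samples within variation distance $\epsilon$. Both run in time polynomial in $M$, $\sum_vb_v$ and $1/\epsilon$.*

For local dynamics of the $O(N)$ model, rapid convergence is known at high temperature (Bauerschmidt and Bodineau [3], Leake and Li [15]), and Becker and Menegaki [4] treat the complete graph. The closest earlier result at low temperature is due to Miao [16]. It gives polynomial time counting and sampling for the XY model at every fixed temperature, by a reduction to permanents. We know of no published result of this kind for $N\ge3$, or for the cluster processes on general graphs with $N\ge2$.

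A classical way to treat vector spins is to split each into two Ising or XY spins, as in Dunlop's correlation inequalities [8]. This stops at $N=4$. We work instead with the random walk expansion of Brydges, Fröhlich and Spencer [5]. The main new step is the exact identity (12), whose remainder has the sign of $N-2$.

The idea of passing a signed quantity down a tree of conditionings, and paying for corrections out of a quadratic potential, is borrowed from work on counting common bases of two matroids [19]. See Chen and Liu [6] for another solution of that problem. We use no result from either paper.

We have not tried to optimize the exponents. Some dependence on the couplings is necessary. On a single edge, $s_u\cdot s_v$ can change only when the edge is not a bond, and for fixed $N$ the stationary probability of this tends to zero as $J_{uv}\to\infty$. We leave open whether local dynamics is rapidly mixing on all graphs when $N\ge3$.

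## 2 Models

A *configuration* is an element $s=(s_v)$ of $\Omega=(S^{N-1})^V$. We write $s_v=(s_v^1,\dots,s_v^N)$ and call the indices $c\in[N]$ *colours*. Put $J_{uv}=0$ if $uv\notin E$, and let
$$H(s)=\sum_{uv\in E}J_{uv}\,s_u\cdot s_v,\qquad h_v=\sum_wJ_{vw}s_w .$$
Let $\lambda$ be the uniform probability measure on $\Omega$. The partition function and the Gibbs distribution are
$$Z(G)=\int e^{H}\,d\lambda,\qquad d\pi=\frac{e^H}{Z(G)}\,d\lambda .$$
An external field in the direction of a unit vector $e$ adds $\sum_vb_v\,e\cdot s_v$ to $H$. There is no field until Section 5.4.

To *reflect* a set of vertices in the direction of a unit vector $r$ is to replace $s_v$ by $s_v-2(r\cdot s_v)r$ for each $v$ in the set. A step of either process begins as follows.

**(C1)** Choose $r$ uniformly from $S^{N-1}$.

**(C2)** Form a set $A$ of *bonds* by including each edge $uv$ independently with probability
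$$1-\exp\big(-2J_{uv}\max\{0,(r\cdot s_u)(r\cdot s_v)\}\big).$$

The components of $(V,A)$ are the *clusters*. The step is completed in one of two ways.

**Swendsen-Wang process.** Reflect each cluster independently with probability $1/2$.

**Wolff process.** Choose a uniformly random vertex $v$ and reflect its cluster $C_v$ with probability $1/2$.

The holding probability $1/2$ in the Wolff process agrees with the convention of [7].

Fix $r$, let $s$ have law $\pi$, and condition on each spin up to reflection. The signs $\sigma_v$ of the $r\cdot s_v$ then form a zero-field Ising model with couplings $J_{uv}|r\cdot s_u||r\cdot s_v|$, and $(\sigma,A)$ has the joint distribution of Edwards and Sokal [9]. Given $A$ as well, the clusters have independent uniform signs. Each process resamples some of these signs from their conditional law. Hence both are reversible with respect to $\pi$, and their transition operators are positive semidefinite.

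## 3 Mixing Time

Let $P$ be either transition operator, let $\Delta$ denote variation distance, and let $d(t)=\sup_s\Delta(P^t(s,\cdot),\pi)$. We use the standard inequality [1]
$$d(t+t')\le2d(t)d(t').\tag{1}$$

### 3.1 Spectral gap

Norms and inner products of functions are those of $L^2(\pi)$. The *Dirichlet form* of $P$ is $\mathcal E(f)=(f,f-Pf)$. The *spectral gap* is the infimum of $\mathcal E(f)/\mathbf{Var}_\pi f$ over non-constant $f$. As $P$ is positive semidefinite, every probability measure $\nu\le L\pi$ satisfies
$$\Delta(\nu P^t,\pi)\le\sqrt L\,e^{-t\cdot\mathrm{gap}}.\tag{2}$$

For fixed $r$, let $\mathcal E_r(f)$ be the expected variance of $f$ under resampling of all cluster signs. Write $s^C$ for $s$ with $C$ reflected. The two Dirichlet forms are
$$\mathcal E_{SW}(f)=\mathbf E_r\,\mathcal E_r(f),\qquad \mathcal E_W(f)=\frac1{4n}\sum_v\mathbf E\big(f(s)-f(s^{C_v})\big)^2 .$$
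The variance of a function of independent signs is at least its expected variance in any one sign. By the Efron-Stein inequality it is at most the sum of these. Therefore
$$\mathcal E_W\le\mathcal E_{SW}\le n\,\mathcal E_W .\tag{3}$$

### 3.2 Curvature

We need the following criterion; see [2, Section 4.8].

**Lemma 3 (Bakry-Émery)** *Let $\mu$ be the probability measure with density proportional to $e^H$ on a compact connected Riemannian manifold without boundary, where $H$ is smooth. If $\mathrm{Ric}-\mathrm{Hess}\,H\ge1$ on unit tangent vectors, then $\mathbf{Var}_\mu f\le\mathbf E_\mu|\nabla f|^2$ for all smooth $f$.*

## 4 Even Functions

### 4.1 Introduction to the proof

A function on $\Omega$ is *even* if it depends only on the squares $x_v^c=(s_v^c)^2$. This section proves the following inequality, from which Section 5 deduces Theorem 1.

**Theorem 4** *Every even $C^1$ function $f$ satisfies $\mathbf{Var}_\pi f\le O(M^{20})\,\mathbf E_\pi|\nabla f|^2$.*

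Polynomials are dense in $C^1(\Omega)$, and we can average them over sign changes. So we assume that $f$ is a polynomial in $x=(x_v^c)$.

The plan is to write the law of $x$ as a mixture of similar laws on spheres of higher dimension, where Lemma 3 applies. Section 4.2 defines these laws. Lemma 9 shows that the mean of $f$ changes little when one sphere is enlarged. It rests on a covariance bound, Lemma 8, which is the heart of the proof. Section 4.5 shows that polynomially many enlargements suffice.

### 4.2 Larger spheres

A *level* is an array $k=(k_v^c)$ of non-negative integers. Put $k_v=\sum_ck_v^c$ and $|k|=\sum_vk_v$. Write $k+vc$ for the level obtained by adding $1$ to $k_v^c$.

At level $k$, vertex $v$ carries a unit vector
$$(s_v,p_v^1,\dots,p_v^N)\in S^{N+2k_v-1},\qquad s_v\in\mathbb R^N,\quad p_v^c\in\mathbb R^{2k_v^c}.$$
We put $x_v^c=(s_v^c)^2+|p_v^c|^2$, so that $\sum_cx_v^c=1$ at every level. The functions $H$ and $h_v$ still depend only on $s$. Define
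$$Z_k[F]=(2\pi)^{-|k|}\int Fe^{H},\qquad Z_k=Z_k[1],\qquad\langle F\rangle_k=Z_k[F]/Z_k,$$
where the integral is with respect to the product of the unnormalized surface measures. Thus $\langle\cdot\rangle_0$ is expectation in the original model. At every level, the squared gradient of $f(x)$ on the product of spheres is the same function
$$\Gamma(x)=4\sum_v\Big[\sum_cx_v^c\Big(\frac{\partial f}{\partial x_v^c}\Big)^2-\Big(\sum_cx_v^c\frac{\partial f}{\partial x_v^c}\Big)^2\Big].$$

In this section $g$ always denotes a non-negative continuous function of $x$.

**Lemma 5** *Let $F$ be a polynomial in $s$ whose coefficients are continuous functions of $x$. Let $\partial_v^cF$ be its derivative in $s_v^c$ with $x$ held fixed.*

(i) *$Z_k[s_v^cF]=Z_{k+vc}[\partial_v^cF+h_v^cF]$ and $Z_k[|p_v^c|^2F]=2k_v^c\,Z_{k+vc}[F]$.*

(ii) *If $F$ is $g$ times a monomial in $s$, then $Z_k[F]\ge0$.*

(iii) *If $F$ depends only on $s$, then $Z_k[F]$ depends on $k$ only through the totals $k_v$, and is unchanged if one orthogonal map is applied to all the $s_v$.*

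(iv) *$Z_{k+vc}[g]\le Z_k[(s_v^c)^2g]\le Z_k[g]$ and $(N+2k_v)Z_{k+vc}\le Z_k$.*

**Proof** (i) Let $d=N+2k_v$. Extend $x_v$ to the unit ball $B^d$ by keeping the formula for $x_v^b$ when $b\ne c$, and putting $x_v^c=1-\sum_{b\ne c}x_v^b$. The extension does not depend on $s_v^c$ or $p_v^c$. The divergence theorem gives
$$\int_{S^{d-1}}s_v^cFe^H=\int_{B^d}(\partial_v^cF+h_v^cF)e^H,\qquad\int_{S^{d-1}}|p_v^c|^2Fe^H=2k_v^c\int_{B^d}Fe^H .$$
Deleting two coordinates maps surface measure on $S^{d+1}$ to $2\pi$ times Lebesgue measure on $B^d$. If these two coordinates belong to $p_v^c$, then $x_v$ is exactly our extension. This proves (i).

(ii) Expand $e^H$ as a series of monomials with non-negative coefficients. Both $x$ and the surface measure are invariant under a change of sign of any $s_v^c$. So each term either integrates to zero or has a non-negative integrand.

Part (iii) is clear from the definition.

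(iv) The first statement follows from (i) with $F=s_v^cg$, and (ii). For the second, insert $1=|s_v|^2+\sum_b|p_v^b|^2$ and use (i) and (iii). This gives $Z_k=Z_{k+vc}[N+2k_v+h_v\cdot s_v]$, and (ii) applies. $\square$

A special case of (i) is
$$Z_k[s_u^cs_v^cg]=1_{u=v}\,Z_{k+uc}[g]+\sum_wJ_{uw}Z_{k+uc}[s_w^cs_v^cg].\tag{4}$$
Iterating (4) gives a form of the random walk expansion of [5].

Fix $k$ and $c$. A *walk* is a sequence of vertices $\gamma=(v_0,\dots,v_\ell)$, $\ell\ge0$. Put
$$J_\gamma=\prod_{i<\ell}J_{v_iv_{i+1}},\qquad k^\gamma=k+v_0c+\dots+v_{\ell-1}c .$$
The last vertex is not counted in $k^\gamma$. We write $\gamma w$ for $\gamma$ followed by $w$.

**Lemma 6** *Summing over all walks from a given vertex $u$,*
$$\sum_\gamma J_\gamma Z_{k^\gamma}[g]\le3M\,Z_k[g].$$

**Proof** Iterate (4) and discard the remainder, which is non-negative by Lemma 5(ii). For each $v$ this gives
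$$\sum_{\gamma:u\to v}J_\gamma Z_{k^\gamma+vc}[g]\le Z_k[s_u^cs_v^cg]\le Z_k[g].$$
A walk of positive length has the form $\gamma w$, where $\gamma$ ends at some $v$, and then $k^{\gamma w}=k^\gamma+vc$. So the sum in the lemma is at most $(1+\sum_{v,w}J_{vw})Z_k[g]\le 3MZ_k[g]$. $\square$

### 4.3 Changing colour

By symmetry among the colours, the quantity
$$D_k^{vc}(f)=Z_k[f]-NZ_k[(s_v^c)^2f]-2k_vZ_{k+vc}[f]\tag{5}$$
vanishes for constant $f$. In general it is controlled by the gradient.

**Lemma 7** *Let $Y=(Z_k[|s_v|^2]\,Z_k[\Gamma])^{1/2}$. Then $|D_k^{vc}(f)|\le(M^2+k_v-k_v^c)\,Y$.*

**Proof** Insert $1=\sum_b((s_v^b)^2+|p_v^b|^2)$ in $Z_k[f]$. By Lemma 5(i),
$$D_k^{vc}(f)=\sum_{b\ne c}Z_k\big[((s_v^b)^2-(s_v^c)^2)f\big]+\sum_{b\ne c}2k_v^b\big(Z_{k+vb}[f]-Z_{k+vc}[f]\big).\tag{6}$$

Fix $b\ne c$. Let $R_w=s_w^c\,\partial/\partial s_w^b-s_w^b\,\partial/\partial s_w^c$ be the rotation field on the sphere at $w$; it acts on $x$ as well as on $s$. It has length at most $1$. The field $R=\sum_wR_w$ preserves $H$ and the surface measure, and $R(s_v^bs_v^c)=(s_v^c)^2-(s_v^b)^2$. So the $b$th term of the first sum equals $Z_k[s_v^bs_v^c\,Rf]$. Since $|s_v^bs_v^c|\le|s_v|/2$ and $|Rf|\le\sqrt{n\Gamma}$, this is at most $\sqrt n\,Y/2$ in absolute value.

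For the second sum put $f'=\partial f/\partial x_v^b-\partial f/\partial x_v^c$. We claim that
$$Z_{k+vb}[f]-Z_{k+vc}[f]=2Z_{k+vb+vc}[f'].\tag{7}$$
Let $y\in B^d$ consist of the coordinates that $v$ has at level $k$. The two terms on the left are integrals with respect to $dy$, in which the slack $t=1-|y|^2$ is added to $x_v^b$ and to $x_v^c$ respectively.

At level $k+vb+vc$, delete the new plane of colour $c$ and use polar coordinates in the new plane of colour $b$. The measure becomes $\frac12dy\,dt'$ with $0\le t'\le t$, where $t'$ is added to $x_v^b$ and $t-t'$ to $x_v^c$. Integrating $f'$ over $t'$ gives (7).

Two applications of Lemma 5(i),(ii) give $Z_{k+vb+vc}[|f'|]\le Z_k[(s_v^bs_v^c)^2|f'|]$. Also $R_vf=2s_v^bs_v^cf'$. So (7) is at most $Z_k[|s_v^bs_v^c|\,|R_vf|]\le Y/2$ in absolute value. The lemma follows from (6), as $N\sqrt n/2\le M^2$. $\square$

### 4.4 The covariance bound

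**Lemma 8** *Fix $k$, $c$ and $u\in V$. Let $U=\sum_wa_ws_w$ with real $a_w$, and put $\|a\|=\sum_w|a_w|$ and $\kappa=\max_v(k_v-k_v^c)$. Then*
$$N^2\,Z_k\big[(s_u^cU^c-\langle s_u^cU^c\rangle_k)f\big]^2\le15M^2\|a\|^2(M^2+\kappa)^2\,Z_k\,Z_k[\Gamma].$$

**Proof** We expand along walks from $u$, correcting $U$ at each step so that every term has total mass zero. Put $U_{(u)}=U$. For a walk $\gamma$ from $u$ to $v$, define
$$\alpha_\gamma=-\langle s_v\cdot U_\gamma\rangle_{k^\gamma},\qquad U_{\gamma w}=U_\gamma+\alpha_\gamma s_v\quad(w\in V),$$
$$L_\gamma(f)=Z_{k^\gamma}\big[(Ns_v^cU_\gamma^c+\alpha_\gamma)f\big],\qquad D_\gamma=D^{vc}_{k^\gamma}(f).$$
By Lemma 5(iii), $L_\gamma(1)=0$, and the left side of the lemma is $L_{(u)}(f)^2$.

In the next two calculations $\gamma$ is fixed and ends at $v$. We abbreviate
$$j=k^\gamma,\qquad j'=j+vc,\qquad\alpha=\alpha_\gamma,\qquad U'=U_\gamma+\alpha s_v,$$
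and let $a'$ be the coefficient of $s_v$ in $U'$.

*The recursion.* Substitute for $Z_j[f]$ from (5), and then use Lemma 5(i):
$$\begin{aligned}
L_\gamma(f)&=\alpha D_\gamma+NZ_j[s_v^cU'^cf]+2\alpha j_vZ_{j'}[f]\\
&=\alpha D_\gamma+\sum_wJ_{vw}L_{\gamma w}(f)+\Big(Na'+2\alpha j_v-\sum_wJ_{vw}\alpha_{\gamma w}\Big)Z_{j'}[f].
\end{aligned}$$
The bracket does not depend on $f$. When $f=1$ all the other terms vanish, so
$$Na'+2\alpha j_v=\sum_wJ_{vw}\alpha_{\gamma w}.\tag{8}$$
Hence, for every $f$,
$$L_\gamma(f)=\alpha_\gamma D_\gamma+\sum_wJ_{vw}L_{\gamma w}(f).\tag{9}$$

*The potential.* The corrections $\alpha_\gamma$ might grow exponentially along a walk, and we must show that on average they do not. Let $S=\sum_ws_w$. For $y\in\mathbb R^N$ put
$$X(y)=|y|^2S-2(S\cdot y)\,y,$$
and define
$$\Phi_\gamma=Z_{k^\gamma}\big[s_v\cdot X(U_\gamma)-2\alpha_\gamma\,S\cdot U_\gamma\big].$$
Expanding in $\alpha$ gives
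$$s_v\cdot X(U')=s_v\cdot X(U_\gamma)-2\alpha|s_v|^2\,S\cdot U_\gamma-\alpha^2|s_v|^2\,S\cdot s_v .$$
With $\rho=1-|s_v|^2=\sum_b|p_v^b|^2$, this rearranges to
$$s_v\cdot X(U_\gamma)-2\alpha\,S\cdot U_\gamma=s_v\cdot X(U')-2\alpha\rho\,S\cdot U'+\alpha^2(1+\rho)\,S\cdot s_v .\tag{10}$$

The coefficient of $s_v$ is $1$ in $S$ and $a'$ in $U'$. So the divergence of $X(U')$ in the variable $s_v$ is
$$2a'\,S\cdot U'+N|U'|^2-2(U'+a'S)\cdot U'-2Na'\,S\cdot U'=(N-2)|U'|^2-2Na'\,S\cdot U' .$$
By Lemma 5(i),(iii),
$$\begin{aligned}
Z_j[s_v\cdot X(U')]&=Z_{j'}\big[(N-2)|U'|^2-2Na'\,S\cdot U'+h_v\cdot X(U')\big],\\
Z_j[\rho\,S\cdot U']&=2j_vZ_{j'}[S\cdot U'].
\end{aligned}\tag{11}$$

Now apply $Z_j$ to (10) and use (11). The total coefficient of $Z_{j'}[S\cdot U']$ is $-2(Na'+2\alpha j_v)$, which equals $-2\sum_wJ_{vw}\alpha_{\gamma w}$ by (8). These terms combine with $h_v\cdot X(U')=\sum_wJ_{vw}\,s_w\cdot X(U')$ to give
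$$\Phi_\gamma=\sum_wJ_{vw}\Phi_{\gamma w}+\alpha^2Z_j[(1+\rho)\,S\cdot s_v]+(N-2)Z_{j'}[|U'|^2].\tag{12}$$
By Lemma 5(i)-(iii),
$$Z_j[(1+\rho)\,S\cdot s_v]=Z_j[S\cdot s_v]+2j_vZ_{j'}[S\cdot s_v]\ge Z_j[|s_v|^2].$$
Write $q_\gamma=Z_j[|s_v|^2]$. Since $N\ge2$, we conclude that
$$\Phi_\gamma\ge\alpha_\gamma^2q_\gamma+\sum_wJ_{vw}\Phi_{\gamma w}.\tag{13}$$

*Long walks.* Each step at most doubles the sum of the absolute values of the coefficients of $U_\gamma$. So if $\gamma$ has length $\ell$, both $|U_\gamma|$ and $|\alpha_\gamma|$ are at most $2^\ell\|a\|$. If $w$ occurs $m_w$ times among the first $\ell$ vertices of $\gamma$, then Lemma 5(iv) gives
$$Z_{k^\gamma}\le\frac{Z_k}{\prod_wm_w!}\le\frac{n^\ell}{\ell!}Z_k .$$
The weights $J_\gamma$ of the walks of length $\ell$ sum to at most $M^\ell$. Hence the sum of $J_\gamma(|L_\gamma(f)|+|\Phi_\gamma|)$ over these walks tends to zero as $\ell\to\infty$.

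*Summation.* We may therefore iterate (13) and (9), obtaining
$$\sum_\gamma J_\gamma\alpha_\gamma^2q_\gamma\le\Phi_{(u)}\le5n\|a\|^2Z_k,\qquad L_{(u)}(f)=\sum_\gamma J_\gamma\alpha_\gamma D_\gamma .$$
A walk raises only entries of colour $c$, so Lemma 7 gives $|D_\gamma|\le(M^2+\kappa)(q_\gamma Z_{k^\gamma}[\Gamma])^{1/2}$. By Cauchy-Schwarz and Lemma 6,
$$L_{(u)}(f)^2\le(M^2+\kappa)^2\cdot5n\|a\|^2Z_k\cdot3MZ_k[\Gamma].\qquad\square$$

**Lemma 9** *For all $k,v,c$,*
$$\big(\langle f\rangle_{k+vc}-\langle f\rangle_k\big)^2\le25M^4(M^2+|k|)^2\langle\Gamma\rangle_k .$$

**Proof** Let $k'=k+vc$, and subtract a constant from $f$ so that $Z_{k'}[f]=0$. By (5) and Lemma 5(i),
$$Z_k[f]=D_k^{vc}(f)+NZ_{k'}[s_v^ch_v^cf].$$
Bound the first term by Lemma 7. Bound the second by Lemma 8 at level $k'$ with $U=h_v$, so that $\|a\|\le M$ and $\kappa\le|k|$. By Lemma 5(iv), $Z_{k'}Z_{k'}[\Gamma]\le Z_kZ_k[\Gamma]$. Thus
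$$|Z_k[f]|\le(1+\sqrt{15}M^2)(M^2+|k|)(Z_kZ_k[\Gamma])^{1/2}.$$
Divide by $Z_k$ and square. $\square$

### 4.5 Reaching positive curvature

We now prove Theorem 4. Inserting $1=|s_v|^2+\sum_c|p_v^c|^2$ and using Lemma 5(i) gives, for every $v$,
$$Z_k[g]=\sum_c(1+2k_v^c)Z_{k+vc}[g]+\sum_{c,w}J_{vw}Z_{k+vc}[s_w^cs_v^cg].\tag{14}$$

We use (4) and (14) to grow a tree. Each node $\theta$ has a level $k(\theta)$, a weight $\omega_\theta>0$ and a functional $\nu_\theta$ of one of two forms:
$$\nu_\theta[g]=\omega_\theta Z_{k(\theta)}[g]\quad(\textit{closed}),\qquad\nu_\theta[g]=\omega_\theta Z_{k(\theta)}[s_u^cs_v^cg]\quad(\textit{open}).$$
In both cases $0\le\nu_\theta[g]\le\omega_\theta Z_{k(\theta)}[g]$. The root is closed, with level $0$ and weight $1$.

- A closed node with $k_v>M$ for all $v$ is *terminal* and has no children.
- At any other closed node, choose $v$ with $k_v\le M$. The children are the terms of (14), multiplied by $\omega_\theta$.
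- At an open node, the children are the terms of (4), multiplied by $\omega_\theta$.

Terms with coefficient zero are omitted. The depth of $\theta$ is $|k(\theta)|$. At a non-terminal node, $\nu_\theta$ is the sum of the functionals of the children. So the sum of $\nu_{\theta'}[g]$ over any antichain of descendants $\theta'$ of $\theta$ is at most $\nu_\theta[g]$.

A branch contains at most $n(M+1)\le2M^2$ non-terminal closed nodes, because each raises some $k_v$ which was at most $M$. These nodes therefore split into at most $2M^2$ antichains.

Let $\theta$ be such a node, with chosen vertex $v$. An open node whose nearest closed ancestor is $\theta$ is specified by a colour and a walk $\gamma$ from $v$ of positive length. Its weight is $\omega_\theta J_\gamma$ and its level is $k(\theta)^\gamma$. Applying Lemma 6 for each colour, we get
$$\sum_{\theta\text{ non-terminal}}\omega_\theta Z_{k(\theta)}[g]\le2M^2\cdot3MN\cdot Z_0[g]\le6M^4Z_0[g].\tag{15}$$

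Let $T=12M^4$, and let $\mathcal T$ be the set of terminal nodes of depth at most $T$. The sum of $\nu_\theta[g]$ over the non-terminal nodes of depth $t$ is non-increasing in $t$. By (15) it is at most $Z_0[g]/2$ when $t=T$. Hence
$$\tfrac12Z_0[g]\le\sum_{\theta\in\mathcal T}\nu_\theta[g]\le Z_0[g].\tag{16}$$

At a terminal level, the product of spheres has Ricci curvature at least $\min_v(N+2k_v-2)\ge2M+2$. Along a geodesic whose velocity has components of lengths $\ell_v$, with $\sum_v\ell_v^2=1$, the second derivative of $s_u\cdot s_v$ is at most $(\ell_u+\ell_v)^2\le2$. So $\mathrm{Hess}\,H\le2M$, and Lemma 3 gives
$$\langle f^2\rangle_k\le\langle\Gamma\rangle_k+\langle f\rangle_k^2 .$$

Assume that $\langle f\rangle_0=0$. Using (16) with $g=f^2$ and with $g=\Gamma$,
$$\tfrac12Z_0[f^2]\le Z_0[\Gamma]+\sum_{\theta\in\mathcal T}\nu_\theta[1]\,\langle f\rangle_{k(\theta)}^2 .\tag{17}$$
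For $\theta\in\mathcal T$, Lemma 9 and Cauchy-Schwarz give
$$\langle f\rangle_{k(\theta)}^2\le100M^4T^3\sum_{\theta'}\langle\Gamma\rangle_{k(\theta')},$$
where $\theta'$ runs over the proper ancestors of $\theta$. For fixed $\theta'$, the masses $\nu_\theta[1]$ of its descendants in $\mathcal T$ sum to at most $\omega_{\theta'}Z_{k(\theta')}$. By (15) with $g=\Gamma$, the sum in (17) is therefore at most
$$600M^8T^3Z_0[\Gamma]=O(M^{20})Z_0[\Gamma].$$
This proves Theorem 4. $\square$

## 5 The Cluster Processes

Two further ingredients give the spectral gap. Lemma 10 shows that cluster moves randomize the signs of the coordinates. Lemma 11 shows that reflections of single spins can replace the gradient in Theorem 4.

### 5.1 Signs

The next lemma is essentially the theorem of Guo and Jerrum [13]. We include a proof because we need a constant which is independent of the couplings. It uses the paths of [14] and the coupling of Grimmett and Janson [12], as do [13] and [10].

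**Lemma 10** *Let $(\sigma,A)$ have the Edwards-Sokal distribution of a zero-field Ising model on $G$ with couplings $K_e\ge0$. Then $\mathbf{Var}f\le n^6\,\mathbf E\,\mathbf{Var}(f\mid A)$ for every $f=f(\sigma)$.*

**Proof** We may assume $n\ge2$. Put $m=|E|$ and $t_e=\tanh K_e$. For $\eta\subseteq E$, let $\mathrm{wt}(\eta)=\prod_{e\in\eta}t_e$ and let $\partial\eta$ be the set of vertices of odd degree in $\eta$. Put $z_\Lambda=\sum_{\partial\eta=\Lambda}\mathrm{wt}(\eta)$. The high temperature expansion gives $z_\Lambda/z_\emptyset=\mathbf E\prod_{v\in\Lambda}\sigma_v\le1$.

Let $B$ contain each edge $e$ independently with probability $t_e$, and let $\phi$ be the law of the bonds. For a fixed set $A$,
$$\sum_{\partial\eta=\Lambda}\mathrm{wt}(\eta)\Pr(\eta\cup B=A)=\Pr(B=A)\,\big|\{\eta\subseteq A:\partial\eta=\Lambda\}\big|\le z_\emptyset\,\phi(A),\tag{18}$$
with equality when $\Lambda=\emptyset$. Indeed, if $(V,A)$ has $j$ components, then the count is $2^{|A|-n+j}$ for $\Lambda=\emptyset$, and is this number or zero otherwise. Since $2t_e/(1-t_e)=e^{2K_e}-1$, the middle expression for $\Lambda=\emptyset$ is proportional to the random cluster weight of $A$.

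Take independent copies $(\eta,B)$ and $(\eta',B')$, where $\eta$ is independent of $B$ and has law $\mathrm{wt}/z_\emptyset$ on $\{\partial\eta=\emptyset\}$. By a fixed rule, split $\eta\oplus\eta'$ into cycles and list its edges by going round one cycle after another. For $0\le i\le m$, obtain $\zeta_i$ from $\eta$ and $\zeta_i'$ from $\eta'$ by switching the first $i$ edges of the list, or all of them if there are fewer.

Then $\partial\zeta_i=\partial\zeta_i'$ has size $0$ or $2$, and $\mathrm{wt}(\zeta_i)\mathrm{wt}(\zeta_i')=\mathrm{wt}(\eta)\mathrm{wt}(\eta')$. For fixed $i$, the pair $(\zeta_i,\zeta_i')$ determines $(\eta,\eta')$. Hence
$$\Pr(\zeta_i=\zeta)\le\mathrm{wt}(\zeta)z_{\partial\zeta}/z_\emptyset^2\le\mathrm{wt}(\zeta)/z_\emptyset .$$
By (18), the law of $A_i=\zeta_i\cup B$ is at most $(1+\binom n2)\phi\le n^2\phi/2$.

Define $A_{m+1},\dots,A_{2m}$ by replacing $B$ by $B'$ one edge at a time. These sets have law $\phi$. Consecutive sets $A_i$ differ in at most one edge, and $A_0,A_{2m}$ are independent with law $\phi$.

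Let $F(A)$ and $Q(A)$ be the mean and variance of $f$ when the clusters of $A$ receive independent uniform signs. Adding an edge $uv$ to $A$ changes $F$ by zero or by $\mathbf{Cov}(f,\sigma_u\sigma_v\mid A)$, whose square is at most $Q(A)$. Thus
$$2\,\mathbf{Var}_\phi F\le2m\sum_{i=1}^{2m}\mathbf E\big(Q(A_{i-1})+Q(A_i)\big)\le4m^2n^2\,\mathbf E_\phi Q\le n^6\,\mathbf E_\phi Q .$$
The lemma follows, as $\mathbf{Var}f=\mathbf E_\phi Q+\mathbf{Var}_\phi F$. $\square$

For $f\in L^2(\pi)$ let $\bar f=\mathbf E_\pi(f\mid x)$, which is even. Given $x$, the signs of the $N$ colours form $N$ independent ferromagnetic Ising models. By the Efron-Stein inequality and Lemma 10,
$$\|f-\bar f\|^2\le n^6\sum_{c=1}^N\mathcal E_{e_c}(f),\tag{19}$$
where $e_1,\dots,e_N$ is the standard basis.

### 5.2 Small steps

Put $q=(N-1)/2$ and $\delta=M^{-2}$. For unit vectors $y,y'$ let $z=|y-y'|^2/4$. Fix $y$.

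- If $y'$ is uniform, then $z$ has the $\mathrm{Beta}(q,q)$ distribution.
- If $y'$ is the reflection of $y$ in a uniform direction $r$, then $z=(r\cdot y)^2$ has the $\mathrm{Beta}(1/2,q)$ distribution. This has density $\Omega(z^{-1/2})$ on $(0,\delta]$.

In both cases $y'$ is uniform given $z$.

Let $\psi(y,y')$ be the probability density, relative to the uniform law of $y'$, which is proportional to $(\delta-z)^2(1-z)^{1-q}$ for $z\le\delta$ and is zero otherwise. It is symmetric and $C^1$, and under it $z/\delta$ has the $\mathrm{Beta}(q,3)$ distribution. We need three properties.

(a) *Under $\psi$ we have $\mathbf E|\nabla_y\log\psi|^2=O(M^4)$.* Indeed, $|\nabla_yz|^2=z(1-z)\le\delta$ and $|\partial_z\log\psi|\le2/(\delta-z)+N$, while $\mathbf E(\delta-z)^{-2}=(q+1)(q+2)/(2\delta^2)$.

(b) *The law of a $\psi$-step is at most $O(M^4)$ times the law of a random reflection, restricted to $z\le\delta$.* Indeed, as $q\ge1/2$, the density of $z$ under $\psi$ is $O(N^3)(\delta z)^{-1/2}$.

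(c) *If $s$ has law $\pi$ and a fixed set of spins make independent $\psi$-steps, the resulting law is at most $e^4\pi$.* Indeed, the steps preserve $\lambda$. Each moves a spin by at most $2/M$, so $H$ changes by at most $4$.

Let $s$ have law $\pi$, and obtain $s'$ by letting all spins make independent $\psi$-steps. Define
$$\mathcal D(f)=\mathbf E(f(s)-f(s'))^2 .$$
By (c), $\mathcal D(f)=O(\|f\|^2)$.

**Lemma 11** *Let $f\in L^2(\pi)$.*

(i) *If $f$ is even, then $\mathbf{Var}_\pi f\le O(M^{25})\,\mathcal D(f)$.*

(ii) *$\mathcal D(f)\le O(M^6)\,\mathcal E_W(f)$.*

**Proof** (i) The function $\tilde f(s)=\mathbf E(f(s')\mid s)$ is even and $C^1$, and $\|f-\tilde f\|^2\le\mathcal D(f)$. Since $\nabla\log\psi$ has mean zero,
$$\nabla_v\tilde f(s)=\mathbf E\big((f(s')-f(s))\,\nabla_{s_v}\log\psi(s_v,s_v')\mid s\big).$$
By Cauchy-Schwarz and (a), $\mathbf E_\pi|\nabla\tilde f|^2\le O(M^5)\mathcal D(f)$. Now apply Theorem 4 to $\tilde f$.

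(ii) Move the spins one at a time. By Cauchy-Schwarz, (c) and (b),
$$\mathcal D(f)\le O(nM^4)\sum_v\mathbf E\Big[\big(f(s)-f(s^{\{v\}})\big)^2\,1_{|r\cdot s_v|\le1/M}\Big],$$
where $r$ is uniform. If $|r\cdot s_v|\le1/M$, then (C2) leaves $v$ isolated with probability at least $e^{-2}$. So the sum is at most $4e^2n\,\mathcal E_W(f)$. $\square$

For any $f\in L^2(\pi)$ we have $\mathcal D(\bar f)\le2\mathcal D(f)+O(\|f-\bar f\|^2)$. Lemma 11 and (19) give
$$\mathbf{Var}_\pi f=\|f-\bar f\|^2+\mathbf{Var}_\pi\bar f\le O(M^{31})\Big(\mathcal E_W(f)+\sum_c\mathcal E_{e_c}(f)\Big).$$
Neither $\pi$ nor $\mathcal E_W$ depends on the choice of coordinates, so this holds for every orthonormal basis $(e_c)$. Averaging over a uniformly random basis replaces the sum by $N\mathcal E_{SW}(f)$. By (3),
$$\mathbf{Var}_\pi f\le O(M^{33})\,\mathcal E_W(f)\le O(M^{33})\,\mathcal E_{SW}(f).$$
This proves the spectral gap bounds in Theorem 1. Part (ii) of that theorem follows from (2), since $\lambda\le e^{2M}\pi$.

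### 5.3 Arbitrary initial states

A point mass has no density with respect to $\pi$, so we cannot yet apply (2).

**Lemma 12** *There is $t_0=O(M^3)$ such that, from any initial state, the law of the Wolff process at time $t_0$ is at least $0.9\,\nu$ for some probability measure $\nu\le e^{O(M^4)}\pi$.*

**Proof** Call a step *good for $v$* if the set reflected is exactly $\{v\}$ and $(r\cdot s_v)^2\ge\delta/4$. From any state, $(r\cdot s_v)^2\in[\delta/4,\delta]$ with probability $\Omega(1/M)$. In that case $v$ is isolated, chosen and reflected with probability at least $e^{-2}/(2n)$. So for a suitable $t_0=O(M^3)$, the event $\mathcal G$ that every vertex has a good step by time $t_0$ has probability at least $0.9$. Let $\nu$ be the law at time $t_0$ given $\mathcal G$.

Split $\mathcal G$ according to the sequence of sets reflected and the time of the first good step for each vertex. There are at most $2^{nt_0}t_0^n$ cases. In a given case, the final state is a function of the directions $r_1,\dots,r_{t_0}$. The law of the directions, restricted to this case, is at most the product of the uniform laws.

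Under that product law, fix all directions except those of the $n$ designated steps. The step designated for $v$ moves only $v$. So the final spins are independent, and each is a fixed orthogonal image of a random reflection of a fixed vector. On $z\ge\delta/4$, such a reflection has density
$$z^{1/2-q}\,\frac{\mathrm B(q,q)}{\mathrm B(1/2,q)}\le(2M)^N$$
relative to the uniform law, where $\mathrm B$ is the beta function. Summing over the cases,
$$0.9\,\nu\le2^{nt_0}t_0^n(2M)^{nN}\lambda\le e^{O(M^4)}\pi .\qquad\square$$

By Lemma 12 and (2), $d(t)\le0.2$ for some $t=O(M^{37})$. Iterating (1) completes the proof of Theorem 1.

### 5.4 The partition function

We finally prove Theorem 2. To remove the field, add a vertex $0$, joined to each $v$ with coupling $b_v$. By rotation invariance, the zero-field model on the new graph has the required partition function. A sample from it becomes a sample in the field when we apply to all spins an orthogonal map, depending only on $s_0$, which takes $s_0$ to $e$. So we may assume that there is no field, and Theorem 1 gives the sampler.

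Let $\pi_i$ be the Gibbs distribution with couplings $iJ/M$. Then
$$Z(G)=\prod_{i=0}^{M-1}\mathbf E_{\pi_i}\,e^{H/M},$$
and $|H/M|\le1$. By Chebyshev's inequality, the mean of $O(M^3/\epsilon^2)$ independent samples estimates a given factor within $1\pm\epsilon/(2M)$, with probability at least $1-1/(8M)$. For $\epsilon\le1$, the product of the estimates is then within $1\pm\epsilon$ of $Z(G)$ with probability at least $7/8$.

By Theorem 1, the Wolff process generates all these samples in polynomial time, with total variation error at most $1/8$. $\square$
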